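\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\CAT}{CAT}

\begin{document}

\title[Convergence of averaged operators in $\CAT(0)$ spaces]{A short proof of the convergence theorem for averaged operators in $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a nonexpansive, quasi $\alpha$-firmly nonexpansive operator on a complete $\CAT(0)$ space. B\"erd\"ellima proved that the iterates of $T$ converge weakly to a fixed point and that, under a regularity condition, their projections onto $\Fix T$ converge strongly to the same point. We give a short proof of both statements which needs no regularity condition. Its only tool is the metric projection onto a closed convex set, a notion already required to state the theorem. Asymptotic centers, $\Delta$-convergence, weak compactness and Opial's lemma are not used. Cyclic and averaged projections serve as examples.
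\end{abstract}

\maketitle

\section{Introduction}

An operator on a Hilbert space is called averaged when it has the form $(1-\alpha)\mathrm{Id}+\alpha A$ with $A$ nonexpansive and $0<\alpha<1$. If it has a fixed point, then its iterates converge weakly to one (see Opial \cite{Opial}). B\"erd\"ellima \cite{Ber} carried averagedness over to $\CAT(0)$ spaces under the name \emph{$\alpha$-firm nonexpansiveness}. His main result \cite[Theorem 3]{Ber} concerns the iterates $x_n=Tx_{n-1}$ of a nonexpansive, quasi $\alpha$-firmly nonexpansive operator on a complete $\CAT(0)$ space. They converge weakly to some $x^*\in\Fix T$, and $P_{\Fix T}x_n\to x^*$ provided that condition \eqref{eq:regularity} below holds.

The proofs known to us rest on asymptotic centers. The one in \cite{Ber} also uses weak sequential compactness and an Opial-type lemma for Fej\'er monotone sequences. The shortest one we know works with the centers of all subsequences, as in Ariza-Ruiz, Leu\c stean and L\'opez-Acedo \cite[Section 6]{ALL} and B\"erd\"ellima, Lauster and Luke \cite[Theorem 27]{BLL}. To reach the full theorem along this route one shows that
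\begin{enumerate}
\item[(a)] each subsequence has a unique asymptotic center;
\item[(b)] each of these centers is a fixed point;
\item[(c)] all the centers coincide, which is $\Delta$-convergence;
\item[(d)] $\Delta$-convergence implies weak convergence;
\item[(e)] the projections $P_{\Fix T}x_n$ form a Cauchy sequence;
\item[(f)] their limit is the weak limit.
\end{enumerate}

We start from (e), take the limit of the projections as the \emph{definition} of $x^*$, and check weak convergence to $x^*$ directly. The check uses a one-line fact: the projection of a fixed point onto an invariant closed convex set is a fixed point. This fact and the two estimates behind (b) and (d) finish the proof. Steps (a), (c) and (f) disappear, and so does the regularity condition. The origin of each ingredient is recorded in the historical remarks of Section \ref{ss:general}.

Section \ref{s:prelim} fixes the terminology. Section \ref{s:calculus} contains two short lemmas and the calculus rules, the latter being needed only for the examples. In Section \ref{s:main} we prove the theorem and apply it to cyclic and averaged projections.

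\section{Preliminary definitions and notations}\label{s:prelim}

\subsection{$\CAT(0)$ spaces}
Throughout, $(X,d)$ is a complete $\CAT(0)$ space. Thus any $x,y\in X$ are joined by a unique geodesic segment $[x,y]$, and the point $(1-t)x\oplus ty$ of this segment at distance $t\,d(x,y)$ from $x$ satisfies
\begin{equation}\label{eq:quadratic}
d((1-t)x\oplus ty,z)^2\leqslant(1-t)d(x,z)^2+t\,d(y,z)^2-t(1-t)d(x,y)^2
\end{equation}
for all $z\in X$ and $t\in[0,1]$.

\subsection{Convexity and projections}
A set is convex if it contains the segment joining any two of its points. Segments are themselves compact and convex. We include the usual proof of the projection theorem, so that the main result depends on nothing but \eqref{eq:quadratic}.

\begin{proposition}\label{p:projection}
Let $C\subseteq X$ be nonempty, closed and convex. Every $x\in X$ has a unique nearest point $P_Cx$ in $C$, and
\begin{equation}\label{eq:projection}
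d(x,P_Cx)^2+d(P_Cx,y)^2\leqslant d(x,y)^2,\qquad\forall y\in C.
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta:=d(x,C)$ and choose $y_n\in C$ with $d(x,y_n)\to\delta$. By \eqref{eq:quadratic} with $t=1/2$ we have $d(y_m,y_n)^2\leqslant2d(x,y_m)^2+2d(x,y_n)^2-4\delta^2$. So $(y_n)$ converges to a nearest point $p\in C$. For $y\in C$ and $0<t<1$, \eqref{eq:quadratic} gives
\[
\delta^2\leqslant(1-t)\delta^2+t\,d(x,y)^2-t(1-t)d(p,y)^2.
\]
Subtracting $(1-t)\delta^2$, dividing by $t$ and letting $t\downarrow0$ yields \eqref{eq:projection}, which implies uniqueness.
\end{proof}

\subsection{$\alpha$-firmly nonexpansive operators}
An operator $T:X\to X$ is nonexpansive if $d(Tx,Ty)\leqslant d(x,y)$ for all $x,y\in X$. Its set of fixed points is written $\Fix T$, and its \emph{discrepancy} is
\[
\Delta_T(x,y):=\tfrac12\big(d(x,Ty)^2+d(y,Tx)^2-d(x,Tx)^2-d(y,Ty)^2\big).
\]

\begin{mydef}[\cite{Ber}]
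Let $\alpha\in(0,1)$. We call $T$ \emph{quasi $\alpha$-firmly nonexpansive} if $\Fix T\neq\emptyset$ and
\[
d(Tx,Tq)^2+(1-2\alpha)d(x,q)^2\leqslant2(1-\alpha)\Delta_T(x,q),\qquad\forall x\in X,\ \forall q\in\Fix T.
\]
\end{mydef}

For $q\in\Fix T$ we have $2\Delta_T(x,q)=d(x,q)^2+d(Tx,q)^2-d(x,Tx)^2$. With $\lambda:=\alpha/(1-\alpha)$, the defining inequality therefore reads
\begin{equation}\label{eq:quasi}
d(x,Tx)^2\leqslant\lambda\big(d(x,q)^2-d(Tx,q)^2\big),\qquad\forall x\in X,\ \forall q\in\Fix T.
\end{equation}

\subsection{Weak convergence}
We use the same definition as \cite{Ber}. It goes back to Jost \cite{Jost}.

\begin{mydef}
A sequence $(x_n)$ \emph{converges weakly} to $x$ if $P_\gamma x_n\to x$ for every geodesic segment $\gamma$ that starts at $x$.
\end{mydef}

\section{Calculus of quasi $\alpha$-firmly nonexpansive operators}\label{s:calculus}

\subsection{Two preliminary lemmas}
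Both lemmas are classical. The first ensures that $P_{\Fix T}$ is defined.

\begin{lemma}\label{l:fix}
If $T:X\to X$ is nonexpansive, then $\Fix T$ is closed and convex.
\end{lemma}

\begin{proof}
It is closed because $T$ is continuous. Let $p,q\in\Fix T$ and $w:=(1-t)p\oplus tq$. Then $d(p,Tw)\leqslant t\,d(p,q)$ and $d(q,Tw)\leqslant(1-t)d(p,q)$, so \eqref{eq:quadratic} gives
\[
d(w,Tw)^2\leqslant\big((1-t)t^2+t(1-t)^2-t(1-t)\big)d(p,q)^2=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:invariant}
Let $T:X\to X$ be nonexpansive and let $K$ be a nonempty closed convex set with $T(K)\subseteq K$. If $z\in\Fix T$, then $P_Kz\in\Fix T$.
\end{lemma}

\begin{proof}
The point $TP_Kz$ lies in $K$ and is no farther from $z=Tz$ than $P_Kz$ is, so it equals $P_Kz$.
\end{proof}

\subsection{Compositions and convex combinations}
This subsection is not used in the proof of Theorem \ref{th:main}. It condenses \cite[Theorems 1 and 2]{Ber}; see also \cite[Section 3]{BLL}.

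Fix weights $w_1,\dots,w_N>0$ with sum $1$. For $a_1,\dots,a_N\in X$, the function $G(y):=\sum_iw_id(y,a_i)^2$ has a unique minimizer $b$, the barycenter. It satisfies $d(b,y)^2\leqslant G(y)$ for all $y\in X$, and the barycenter $b'$ of $a_1',\dots,a_N'$ satisfies $d(b,b')\leqslant\sum_iw_id(a_i,a_i')$ (Sturm \cite[Propositions 4.3, 4.4 and Theorem 6.3]{Sturm}). The convex combination $w_1T_1\oplus\dots\oplus w_NT_N$ sends $x$ to the barycenter of $T_1x,\dots,T_Nx$. It is therefore nonexpansive when all $T_i$ are.

\begin{proposition}\label{p:calculus}
Let $T_1,\dots,T_N$ satisfy \eqref{eq:quasi} with constants $\lambda_1,\dots,\lambda_N>0$, and suppose that $F:=\bigcap_i\Fix T_i\neq\emptyset$. Then $T_N\cdots T_1$ and $w_1T_1\oplus\dots\oplus w_NT_N$ both have fixed point set $F$. They satisfy \eqref{eq:quasi} with $\lambda=\sum_i\lambda_i$ and $\lambda=\max_i\lambda_i$ respectively.
\end{proposition}

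\begin{proof}
Both operators fix every point of $F$. Let $q\in F$ and $x\in X$. For the composition $T$ put $u_0:=x$ and $u_i:=T_iu_{i-1}$. The triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:quasi} give
\[
d(x,Tx)^2\leqslant\lambda\sum_i\lambda_i^{-1}d(u_{i-1},u_i)^2\leqslant\lambda\big(d(x,q)^2-d(Tx,q)^2\big).
\]
For the convex combination $T$, with $a_i:=T_ix$,
\[
d(x,Tx)^2\leqslant\sum_iw_id(x,T_ix)^2\leqslant\lambda\big(d(x,q)^2-G(q)\big)\leqslant\lambda\big(d(x,q)^2-d(Tx,q)^2\big).
\]
In either case $Tx=x$ forces the displayed sum to vanish, and then $x\in F$.
\end{proof}

\section{Convergence of the iterates}\label{s:main}

\subsection{The general theorem}\label{ss:general}

\begin{thm}\label{th:main}
Let $(X,d)$ be a complete $\CAT(0)$ space and let $T:X\to X$ be nonexpansive and quasi $\alpha$-firmly nonexpansive. For every $x_0\in X$ the iterates $x_n:=Tx_{n-1}$ converge weakly to some $x^*\in\Fix T$, and $d(P_{\Fix T}x_n,x^*)\to0$.
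\end{thm}

\begin{proof}
By \eqref{eq:quasi}, $d(x_n,q)$ is nonincreasing for each $q\in\Fix T$, hence convergent, and so $d(x_n,Tx_n)\to0$. Put $p_n:=P_{\Fix T}x_n$ and $r_n:=d(x_n,p_n)$. For $m\geqslant n$, \eqref{eq:projection} gives
\[
d(p_m,p_n)^2\leqslant d(x_m,p_n)^2-r_m^2\leqslant r_n^2-r_m^2.
\]
Hence $r_n$ decreases to some $r\geqslant0$, the sequence $(p_n)$ converges to some $x^*\in\Fix T$, and $d(x_n,x^*)\to r$.

Let $\gamma$ be a segment starting at $x^*$. As $\gamma$ is compact, it suffices to show that $y=x^*$ whenever $P_\gamma x_{n_k}\to y$ along a subsequence. Put $\rho(w):=\limsup_kd(x_{n_k},w)$. Applying \eqref{eq:projection} to $x_{n_k}$ and $x^*\in\gamma$ and passing to the limit, we get
\begin{equation}\label{eq:gap}
\rho(y)^2+d(y,x^*)^2\leqslant r^2.
\end{equation}
The set $K:=\{w\in X:\rho(w)\leqslant\rho(y)\}$ contains $y$. It is closed since $\rho$ is $1$-Lipschitz, and convex by \eqref{eq:quadratic}. It is invariant under $T$ since
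\[
\rho(Tw)\leqslant\limsup_k\big(d(x_{n_k},Tx_{n_k})+d(Tx_{n_k},Tw)\big)\leqslant\rho(w).
\]
By Lemma \ref{l:invariant}, $q:=P_Kx^*$ is a fixed point, so $d(x_n,q)\geqslant r_n\geqslant r$ for all $n$. Thus $r\leqslant\rho(q)\leqslant\rho(y)$, and \eqref{eq:gap} gives $y=x^*$.
\end{proof}

\begin{remark}
In \cite[Theorem 3]{Ber} the convergence of $p_n=P_{\Fix T}x_n$ to $x^*$ is obtained under the hypothesis
\begin{equation}\label{eq:regularity}
\limsup_n\big(d(x_n,P_\gamma p_n)-d(x_n,p_n)\big)=0
\end{equation}
for all segments $\gamma\subseteq\Fix T$ starting at $x^*$. Theorem \ref{th:main} contains that statement. It also shows that \eqref{eq:regularity} always holds, because the difference lies between $0$ and $d(P_\gamma p_n,p_n)\leqslant d(x^*,p_n)$.
\end{remark}

\begin{remark}
The derivation of $r\leqslant\rho(y)$ is valid for every $y\in X$ and every subsequence, while $\rho(x^*)=r$. So $x^*$ minimizes $\rho$ for every subsequence, and the proof yields $\Delta$-convergence to $x^*$ as well.
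\end{remark}

\begin{corollary}\label{c:compact}
If in addition $X$ is locally compact, then $x_n\to x^*$.
\end{corollary}

\begin{proof}
Closed balls in $X$ are compact by the Hopf--Rinow theorem \cite[Proposition I.3.7]{BH}, so $(x_n)$ has a cluster point. This point is fixed because $d(x_n,Tx_n)\to0$. Hence $\lim_nd(x_n,x^*)=r=0$.
\end{proof}

\noindent\textbf{Historical remarks:} Each ingredient of the proof has a precedent. The Cauchy estimate for $(p_n)$ goes back, in Hilbert spaces, to Baillon and Brezis \cite{BB}, and it is also used in \cite{Ber}. The function $\rho$ and the estimate $\rho(Tw)\leqslant\rho(w)$ belong to Edelstein's asymptotic center technique \cite{Edelstein}. Taking a cluster point of $(P_\gamma x_n)$ on a compact segment is the device by which $\Delta$-convergence is shown to imply weak convergence; see Esp\'inola and Fern\'andez-Le\'on \cite[Proposition 5.2]{EF} and Ba\v c\'ak \cite[Proposition 3.1.3]{Bacak}. Lemma \ref{l:invariant} is the simplest case of the invariance principle for best approximations (see Brosowski \cite{Brosowski}). What we have not seen elsewhere is their combination, in which $\rho$ is never minimized and the limit of $(p_n)$ is projected onto a single sublevel set of $\rho$ instead.

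We claim no priority for the removal of \eqref{eq:regularity}. In Hilbert spaces it is well known that the projections of a Fej\'er monotone sequence converge to its asymptotic center with respect to the target set \cite[Fact 3.3(iv)]{AB}. We also recall that the journal version \cite{Ber22} of \cite{Ber} states the conclusion without \eqref{eq:regularity}, although we have not been able to consult it.

\subsection{Cyclic and averaged projections}
Let $C_1,\dots,C_N\subseteq X$ be closed convex sets with $C:=\bigcap_iC_i\neq\emptyset$, and write $P_i:=P_{C_i}$. Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. Starting from $x_0\in X$, the methods of cyclic and of averaged projections are, respectively,
\begin{equation}\label{eq:methods}
x_n:=P_{[n]}x_{n-1}\qquad\text{and}\qquad x_n:=\big(\tfrac1NP_1\oplus\dots\oplus\tfrac1NP_N\big)x_{n-1}.
\end{equation}
We recover \cite[Theorems 4 and 5]{Ber}, again with no regularity condition.

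\begin{corollary}
Either sequence in \eqref{eq:methods} converges weakly to some $x^*\in C$, and $P_Cx_n\to x^*$. If $X$ is locally compact, then $x_n\to x^*$.
\end{corollary}

\begin{proof}
Projections onto closed convex sets are nonexpansive \cite[Proposition II.2.4]{BH}, and \eqref{eq:projection} is \eqref{eq:quasi} with $\lambda=1$. By Proposition \ref{p:calculus}, Theorem \ref{th:main} and Corollary \ref{c:compact} apply to $\frac1NP_1\oplus\dots\oplus\frac1NP_N$ and to $P_N\cdots P_1$, and both operators have fixed point set $C$. This settles the averaged method and the subsequence $(x_{kN})$ of the cyclic method.

For the cyclic method and $q\in C$, \eqref{eq:projection} gives $d(x_{n-1},x_n)^2\leqslant d(x_{n-1},q)^2-d(x_n,q)^2$, and the right side tends to $0$. Hence $d(x_n,x_{N\lfloor n/N\rfloor})\to0$. Since $P_C$ and every $P_\gamma$ are nonexpansive, the conclusions pass to the whole sequence.
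\end{proof}

\end{document}
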